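# Two Phases per Target: A Sharp Identifiability Threshold for Random Radar Scenes on Oversampled or Prime Fourier Grids

Claude

*Autonomous unpublished manuscript*

***Abstract*—A 1-bit radar with multiplicative phase dithering measures the phases of Fourier samples of a scene, but not their amplitudes. We ask how many phases identify, up to a positive factor, a random noiseless scene of $s$ on-grid targets among $N$ range bins. With $2s-1$ phases and any sensing matrix, no decoder succeeds almost everywhere on more than $4^{s-1}$ of the $\binom Ns$ supports. One more phase is enough on two kinds of Fourier grids. On a twice oversampled grid, $2s$ consecutive phases almost surely identify a scene with independent uniform target phases. This holds for every support and all amplitudes, except for a scene of two equal targets. On the critical grid with $N$ an odd prime, *any* $2s$ phases identify almost every scene on every support. This fails for every composite $N$, although $2s$ consecutive phases still suffice outside a fraction $\mathcal O(s^2/N)$ of the supports. Where these guarantees apply, consistent reconstruction from $m$ randomly phase-dithered 1-bit samples has the optimal error decay $1/m$, with a scene-dependent constant. All our decoders are exhaustive searches.**

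## I. Introduction

Compact Frequency Modulated Continuous Wave (FMCW) radars can produce more data than their hosts can afford to digitize and move. Recording one bit per channel reduces this load, but it also makes some scenes indistinguishable. It is thus useful to know how little a sensor can record before its scene is lost.

**Phase Dithering.** Feuillen, Vandendorpe and Jacques [1] rotate each sample by a known phase before quantizing it. They show that back-projecting $m$ such samples approaches, at the rate $m^{-1/2}$, the back-projection of the Phase-Only (PO) measurements. They leave open the recovery of complex sparse vectors from PO Fourier measurements, and they report an empirical rate $m^{-1}$ for an algorithm that enforces consistency.

**Ambiguities and Random Scenes.** Multiplying a radar signal by a positive function preserves its phases. Two reasons are offered in [1] for regarding this as harmless. First, two independent scenes with random target phases almost surely have different PO measurements [1, Prop. 2]. Second, the multiplication should change the sparsity. However, a decoder must exclude all competitors at once, including those that depend on the scene. This paper determines how far these two arguments can be pushed.

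**Earlier Guarantees.** Hayes, Lim and Oppenheim [2] recover a real sequence from a number of Fourier phases proportional to its length, under a condition on its zeros. Sparse vectors can be recovered from $\mathcal O(s\log(eN/s))$ phases of complex *Gaussian* measurements, by efficient and robust methods [3]–[5]. Without sparsity, Chen and Ng [6] proved that $2d-1$ is the least number of phases with which some matrix determines almost every vector of $\mathbb C^d$. For a given matrix and a known support, the relevant dimension is computed in [7]. Prony's method applied to a product of two signals leads to order $s^2$ samples, as it does for Fourier magnitudes [8]. Finally, for prime $N$, any $2s$ *complex* Fourier samples determine every $s$-sparse vector [9]. None of these results gives the minimal number of Fourier phases for an unknown support.

**Contributions.** First, we prove that $2s-1$ phases cannot handle all supports when $N\ge4s$, whatever the matrix (Thm. 1). We also exhibit ambiguities of positive probability that do not increase the sparsity (Prop. 1).

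Second, we strengthen [1, Prop. 2] to all sparse competitors. Almost surely, a $k$-sparse vector that matches the phases of a random scene modulo $\pi$ at $2k$ consecutive instants does so everywhere (Thm. 2). For deterministic $s$-sparse scenes on the critical grid, this conclusion can require order $s^2$ instants (Prop. 2).

Third, we show that $2s$ phases suffice. On an oversampled grid, this holds for consecutive instants under the random-phase model of [1], except for two equal targets (Thm. 3). On the critical grid, it holds for almost every scene and any instants if $N$ is an odd prime. For general $N\gg s^2$, it holds for consecutive instants and most supports (Thm. 4). In these settings, an unknown support costs exactly one phase more than the count of [6]. We deduce the rate $m^{-1}$ for consistent estimates, with a scene-dependent constant (Cor. 1).

**Structure.** Sec. II and Sec. III give the notations and the model. Sec. IV presents the lower bounds and examples, Sec. V the matching guarantees, and Sec. VI their consequence for 1-bit acquisition. Sec. VII concludes. The longer proofs are in the appendices.

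## II. Notations

Vectors and matrices are in bold, and $\boldsymbol x\in\mathbb C^N$ is indexed by $\{0,\dots,N-1\}$. The vectors supported in $S$ form the space $\mathbb C^S$, and $\Sigma_s$ is the set of vectors with at most $s$ non-zero entries. The *extent* of a vector is $\operatorname{ext}\boldsymbol x:=\max\operatorname{supp}\boldsymbol x-\min\operatorname{supp}\boldsymbol x$, with $\operatorname{ext}\boldsymbol 0:=0$. We write $\|\cdot\|$ for the $\ell_2$-norm and $\odot$ for the entrywise product. The operator $\operatorname{sign}_{\mathbb C}(\lambda):=\lambda/|\lambda|$ acts entrywise, and all signs of $0$ are set to $0$. For a Laurent polynomial $p(z)=\sum_k p_kz^k$, we put $p^*(z):=\sum_k\bar p_kz^{-k}$.

## III. FMCW Radar Signal Model

We divide a chirp into $M\ge N$ instants and set $\omega:=e^{-2\pi\mathrm i/M}$ and $e_k(t):=\omega^{kt}$. After demodulation, the range profile $\boldsymbol x$ produces the signal

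$$r_{\boldsymbol x}(t)=\sum_{k=0}^{N-1}x_ke_k(t),\qquad t\in\mathbb Z_M .$$

The grid is *critical* if $M=N$, as in [1]. It is *oversampled* if $M\ge2N-1$, which amounts to halving the sampling period or to confining the targets to half of the unambiguous range. The PO acquisition records $\operatorname{sign}_{\mathbb C}r_{\boldsymbol x}(t)$ for $t$ in a set $\Omega\subset\mathbb Z_M$.

We write $V_S:=\operatorname{span}\{e_k:k\in S\}$. The Vandermonde determinant gives the following fact.

**(V)** A combination of at most $k$ of the $e_j$ that vanishes at $k$ consecutive instants is zero.

We use two models of random scenes.

- **Model (P).** Here $\boldsymbol x=\boldsymbol u\odot\boldsymbol\gamma$, where the amplitudes $\boldsymbol u\in[0,\infty)^N\setminus\{\boldsymbol 0\}$ are fixed and the $\gamma_k$ are independent and uniform on the unit circle. This is the model of [1, Prop. 2].
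- **Model (D).** The support $S$ is fixed and $\boldsymbol x$ has a density on $\mathbb C^S$. Given the support, and before normalization, the scenes simulated in [1] are of this type.

The decoder knows $s$, but neither $\boldsymbol u$ nor $S$.

**Definition.** A vector $\boldsymbol y$ is *aligned* with $\boldsymbol x$ at $t$ if $r_{\boldsymbol y}(t)\overline{r_{\boldsymbol x}(t)}\in\mathbb R$. The set $\Omega$ *identifies* $\boldsymbol x$ in a class $\mathcal C\ni\boldsymbol x$ if $r_{\boldsymbol x}$ has no zero on $\Omega$ and

$$\boldsymbol y\in\mathcal C,\quad r_{\boldsymbol y}(t)\overline{r_{\boldsymbol x}(t)}\in[0,\infty)\ \text{ for all }t\in\Omega\quad\Longrightarrow\quad\boldsymbol y\in[0,\infty)\,\boldsymbol x .$$

In that case, the only members of $\mathcal C$ with the PO measurements of $\boldsymbol x$ are its positive multiples.

## IV. Limitations of Phase-Only Acquisition

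### A. A Lower Bound for All Sensors

A unit vector of $\mathbb C^S$, with $|S|=s$, has $2s-1$ real parameters. Since there are only finitely many supports, counting dimensions does not rule out $2s-1$ phases. Comparing volumes does.

**Theorem 1** ($2s-1$ phases are too few)**.** *Let $\boldsymbol\Phi\in\mathbb C^{m\times N}$ be any matrix with $m\le2s-1$, and let $\Delta$ be any Borel decoder. At most $4^{s-1}$ supports $S$ of size $s$ satisfy*

$$\Delta(\operatorname{sign}_{\mathbb C}(\boldsymbol{\Phi x}))=\boldsymbol x/\|\boldsymbol x\|\quad\text{for almost every }\boldsymbol x\in\mathbb C^S. \tag{1}$$

*Proof.* See App. A. □

If $N\ge4s$, then $\binom Ns\ge4^s$, so every decoder fails with positive probability in some instance of Model (D). By Fubini's theorem, the same holds in Model (P) for a set of amplitudes of positive measure.

### B. Ambiguities That Randomness Does Not Remove

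**Proposition 1.** *In each of the following cases, some $\boldsymbol y\notin\mathbb R\boldsymbol x$ with no more targets than $\boldsymbol x$ has the same phases as $\boldsymbol x$ at all $M$ instants.*

*(a) Almost surely in Model (P), on any grid, when the scene consists of two targets of equal amplitude.*

*(b) Almost surely in both models, when $M=N$ and the support is a subgroup of $\mathbb Z_N$ of order $d>1$.*

*(c) When $M=N$ is a multiple of $3$, the support is $S=\{0\}\cup\{k:k\equiv1\bmod 3\}$, and $\sum_{k\ne0}|x_k|<|x_0|/2$.*

*Proof.* (a) Write the two coefficients as $x_a=ue^{\mathrm i(\alpha+\beta)}$ and $x_b=ue^{\mathrm i(\alpha-\beta)}$. Then

$$r_{\boldsymbol x}(t)=2ue^{\mathrm i\alpha}e^{-\mathrm i\pi(a+b)t/M}\cos\big(\beta+\pi(b-a)t/M\big).$$

Almost surely none of these cosines vanishes, so a small change of $\beta$ changes no phase.

(b) Almost surely $r_{\boldsymbol x}$ has no zero. Multiply it by $2+\cos(2\pi t/d)$, whose spectrum lies in the subgroup.

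(c) Write $r_{\boldsymbol x}=x_0(1+v)$, so that $|v|<1/2$, and set

$$r_{\boldsymbol y}:=\frac{1-v-\bar v}{1-|v|^2}\,r_{\boldsymbol x}=x_0\Big(1-\frac{\bar v+v^2}{1-|v|^2}\Big).$$

The multiplier is positive. The function $|v|^2$ has period $N/3$, and $\bar v+v^2$ has only frequencies congruent to $2$ modulo $3$. Hence $\boldsymbol y$ is supported in $-S$. □

### C. Deterministic Scenes

For the worst pair of scenes, agreement on $\Omega$ says little about the other instants until $|\Omega|$ is quadratic in $s$.

**Proposition 2.** *Two vectors of $\Sigma_s$ that are aligned at $2s^2$ consecutive instants are aligned everywhere. Conversely, let $M=N$ be a power of two, $s\le\sqrt N$, and $|\Omega|\le s^2/36$. Then there are $\boldsymbol x,\boldsymbol y\in\Sigma_s$ whose signals never vanish, have the same phases on $\Omega$, and are not aligned everywhere.*

*Proof.* The first claim follows by applying (V) to $r_{\boldsymbol y}\bar r_{\boldsymbol x}-\bar r_{\boldsymbol y}r_{\boldsymbol x}$.

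For the second, let $n$ be the largest power of two with $3n-2\le s$. Then $n^2$ divides $N$ and $n^2>s^2/36$, so $\Omega$ misses some class $t_0$ modulo $n^2$. Define

$$C(t):=\frac1n\sum_{j=0}^{n-1}e^{2\pi\mathrm ij(t-t_0)/n},\qquad F(t):=\Big|\frac1n\sum_{j=0}^{n-1}e^{2\pi\mathrm ij(t-t_0)/n^2}\Big|^2 .$$

The product $CF$ is the indicator of that class. Take

$$r_{\boldsymbol x}:=1+C+\mathrm i,\qquad r_{\boldsymbol y}:=(1+F)r_{\boldsymbol x}-CF=1+C+F+\mathrm i(1+F).$$

Both signals have at most $3n-2$ frequencies, and their ratio is positive on $\Omega$. At $t_0$ they equal $2+\mathrm i$ and $3+2\mathrm i$. □

## V. Reconstruction Guarantee

Delaying a radar signal only rotates the phases of its targets. When these phases are random, all windows of a given length therefore impose the same number of independent constraints on a competitor. This removes the quadratic cost of Prop. 2.

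**Theorem 2** (Propagation of alignment)**.** *Let $\boldsymbol x$ follow Model (P) or (D), on any grid. Almost surely, for every $k\ge1$, every $\boldsymbol y\in\Sigma_k$ that is aligned with $\boldsymbol x$ at $2k$ consecutive instants is aligned with it at all instants.*

*Proof.* See App. B. □

The scene need not be sparse in this theorem, and $\boldsymbol y$ may depend on it.

**Arbitrary Amplitudes.** On an oversampled grid, Prop. 1(a) is the only obstruction to identification.

**Theorem 3** ($2s$ phases, random target phases)**.** *Let $M\ge2N-1$, and let $\Omega$ consist of $2s$ consecutive instants. Let $\boldsymbol x$ follow Model (P) with $\boldsymbol u\in\Sigma_s$, where $\boldsymbol u$ does not consist of exactly two equal non-zero entries. Almost surely, $\Omega$ identifies $\boldsymbol x$ in the class*

$$\{\boldsymbol y\in\Sigma_s:\operatorname{ext}\boldsymbol y\le\operatorname{ext}\boldsymbol x\}.$$

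*Proof.* See App. C. □

The decoder does not need to know $\operatorname{ext}\boldsymbol x$. It returns an $s$-sparse unit vector of least extent among those with the observed phases. By Thm. 1, the number $2s$ is optimal when $N\ge4s$.

**Random Amplitudes.** In Model (D), sparsity alone can single out the scene, and the critical grid can be used. Let $h_j(S)$ be the complete homogeneous symmetric polynomial of degree $j$, *i.e.*, the sum of all monomials of that degree, evaluated at $(\omega^k)_{k\in S}$.

**Theorem 4** ($2s$ phases, almost every scene)**.** *Let $\boldsymbol x$ follow Model (D) with $|S|=s\le N/2$, and let $|\Omega|=2s$. Almost surely, $\Omega$ identifies $\boldsymbol x$ in $\Sigma_s$ in each of the following cases.*

*(i) $M=N$ is an odd prime, and $\Omega$ and $S$ are arbitrary.*

*(ii) $M=N$, the instants are consecutive, and $h_j(S)\ne0$ for $1\le j\le2s-1$. This condition excludes at most a fraction $s(2s-1)/(N-s+1)$ of the supports.*

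*(iii) $M\ge2N-1$, the instants are consecutive, and $S$ is arbitrary.*

*Proof.* See App. D. □

Case (i) is a PO counterpart of [9, Thm. 1.1]. The same sampling sets work after all amplitudes are discarded, at the price of a null set of scenes. By Prop. 1(b), case (i) fails for some support whenever $N$ is composite. In all three cases, every competitor with the same phases and a different direction has more than $s$ targets. This proves, in these cases, the sparsity argument suggested in [1, Sec. V].

## VI. Consequence for Multiplicative Phase Dithering

We now sample the $2s$ instants of $\Omega$ on each of $G$ chirps. This gives the $m=2sG$ measurements

$$\mathcal Q\big(\xi_{t,j}\,r_{\boldsymbol x}(t)\big),\qquad t\in\Omega,\ 1\le j\le G,$$

where $\mathcal Q(\lambda):=\operatorname{sign}\Re\lambda+\mathrm i\operatorname{sign}\Im\lambda$. The dithers $\xi_{t,j}$ are known, independent and uniform on the unit circle. An estimate is *consistent* if it reproduces all these measurements.

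**Corollary 1.** *Fix a scene for which the conclusion of Thm. 3 or Thm. 4 holds, scaled so that $\|\boldsymbol x\|=1$, and let $\mathcal C$ be the class in that theorem. There is a constant $K$, depending on $\boldsymbol x,\Omega,M,N$ but not on $G$, such that*

$$\mathbb E_{\boldsymbol\xi}\sup\big\{\|\hat{\boldsymbol x}-\boldsymbol x\|:\ \hat{\boldsymbol x}\in\mathcal C\text{ consistent},\ \|\hat{\boldsymbol x}\|=1\big\}\le K/m .$$

*Conversely, for any $m$ instants and dithers chosen in advance, every decoder has mean error at least $1/(16m)$ on $e^{\mathrm i\alpha}\boldsymbol x$, with $\alpha$ uniform on $[0,2\pi)$.*

*Proof.* See App. E. □

## VII. Conclusions & Discussion

For $N\ge4s$, the minimal number of Fourier phases is exactly $2s$ in two settings. The first is the oversampled grid with random target phases, apart from two equal targets. The second is the critical grid of odd prime size with a density on the coefficients. The optimism of [1] about ambiguities is thus justified there, while Prop. 1 shows that some restriction is necessary.

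These results concern noiseless identifiability. Our decoders solve one linear feasibility problem per candidate support, and the constant $K$ is not uniform over scenes. We do not prove that the iterative algorithm of [1] finds a consistent estimate. We also do not classify all ambiguous supports on composite critical grids, which include the size $N=256$ simulated in [1]. Prop. 1(c) shows that such a classification must go beyond periodic supports.

## Appendix A: Proof of Theorem 1

The volume estimate below is a version of the coamoeba volume computed by Nisse and Passare [10]. We use it in a packing argument.

By repeating rows, we may assume $m=2s-1$. Let $S$ satisfy (1). Ignore for now the rows that vanish on all of $\mathbb C^S$. The phase map $\Theta(\boldsymbol x):=\operatorname{sign}_{\mathbb C}(\boldsymbol{\Phi x})$ is then smooth on the open, full-measure subset of the unit sphere of $\mathbb C^S$ where no measurement vanishes. This sphere has dimension $m$.

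Suppose that the maximal rank of the differential of $\Theta$ were below $m$. The constant rank theorem and Fubini's theorem would then show that $\Theta$ is injective on no set of full measure, contradicting (1). So the rank $m$ is attained, and no row was ignored. Call the points of rank $m$ *regular*, and let $O_S$ be their image. It is an open subset of the torus $\mathbb T^m$.

For $\boldsymbol\phi\in\mathbb T^m$, consider the real-linear map

$$L_{\boldsymbol\phi}:\mathbb C^S\simeq\mathbb R^{m+1}\to\mathbb R^m,\qquad\boldsymbol y\mapsto\Im(\bar{\boldsymbol\phi}\odot\boldsymbol{\Phi y}).$$

In angular coordinates, the differential of $\Theta$ at $\boldsymbol x$ is $\boldsymbol y\mapsto\Im(\boldsymbol{\Phi y}/\boldsymbol{\Phi x})$, with entrywise division. This map vanishes at $\boldsymbol y=\boldsymbol x$. Hence $\boldsymbol x$ is regular exactly when $L_{\Theta(\boldsymbol x)}$ has rank $m$.

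Let $\boldsymbol y(\boldsymbol\phi)\in\ker L_{\boldsymbol\phi}$ be the vector of signed maximal minors of $L_{\boldsymbol\phi}$. If $\boldsymbol x$ is regular, then $\boldsymbol y(\Theta(\boldsymbol x))$ is a non-zero multiple of $\boldsymbol x$. So each entry of $\boldsymbol\Phi\boldsymbol y(\boldsymbol\phi)$ is a non-zero trigonometric polynomial, and for almost every $\boldsymbol\phi$ no entry vanishes.

For such a $\boldsymbol\phi$, the two points $\pm\boldsymbol y(\boldsymbol\phi)/\|\boldsymbol y(\boldsymbol\phi)\|$ have phases $\pm\boldsymbol\varepsilon\odot\boldsymbol\phi$ for some $\boldsymbol\varepsilon\in\{\pm1\}^m$. They are regular, since sign changes preserve the rank of $L_{\boldsymbol\phi}$. With $\mu$ the Haar probability on $\mathbb T^m$, we get

$$2^m\mu(O_S)=\int\sum_{\boldsymbol\varepsilon\in\{\pm1\}^m}\mathbf 1_{O_S}(\boldsymbol\varepsilon\odot\boldsymbol\phi)\,\mathrm d\mu(\boldsymbol\phi)\ge2 .$$

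Thus $\mu(O_S)\ge4^{1-s}$.

A smooth map between manifolds of equal dimension sends null sets to null sets. By (1), $\Delta(\boldsymbol\phi)$ therefore has support exactly $S$ for almost every $\boldsymbol\phi\in O_S$. The sets $O_S$ are thus disjoint up to null sets, and there are at most $4^{s-1}$ of them. □

## Appendix B: Proof of Theorem 2

We adapt the rank-stabilization argument that bounds the observability index of a linear system.

Let $\mathcal X$ be the torus of scenes with amplitudes $\boldsymbol u$ in Model (P), and the space $\mathbb C^S$ in Model (D). In both cases, $\mathcal X$ is a connected real-analytic manifold that is invariant under $\boldsymbol E:=\operatorname{diag}(\omega^j)_{0\le j<N}$.

Fix a support $T$ of size $k$. On $\mathbb C^T\simeq\mathbb R^{2k}$, consider the real-linear forms

$$\ell^{\boldsymbol x}_t(\boldsymbol y):=\Im\big(r_{\boldsymbol y}(t)\overline{r_{\boldsymbol x}(t)}\big),\qquad t\in\mathbb Z_M .$$

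For $A\subset\mathbb Z_M$, let $\rho(A)$ be the maximum over $\boldsymbol x\in\mathcal X$ of the rank of $(\ell_t^{\boldsymbol x})_{t\in A}$. The minors of this family are real-analytic in $\boldsymbol x$. Hence almost every $\boldsymbol x$ attains the rank $\rho(A)$ for all $A$ simultaneously.

We have the identity

$$\ell_{t+1}^{\boldsymbol x}(\boldsymbol y)=\ell_t^{\boldsymbol{Ex}}(\boldsymbol{Ey}).$$

Since $\boldsymbol E$ acts bijectively on $\mathcal X$ and on $\mathbb C^T$, it follows that $\rho(A+1)=\rho(A)$.

Let $I_n:=\{0,\dots,n-1\}$, with $I_0:=\emptyset$. The integers $\rho(I_n)$ are non-decreasing and at most $2k$. So $\rho(I_{n+1})=\rho(I_n)$ for some $n\le2k$. By shift invariance, $\rho(a+I_{n+1})=\rho(a+I_n)$ for every $a$. Almost every $\boldsymbol x$ therefore satisfies

$$\ell^{\boldsymbol x}_{a+n}\in\operatorname{span}\{\ell^{\boldsymbol x}_a,\dots,\ell^{\boldsymbol x}_{a+n-1}\}\qquad\text{for all }a\in\mathbb Z_M .$$

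If $2k$ consecutive forms vanish at $\boldsymbol y$, then by induction all of them do. There are finitely many supports $T$, which finishes the proof. □

## Appendix C: Proof of Theorem 3

Write $p_{\boldsymbol x}(z):=\sum_kx_kz^k$. We first verify the complex form of the zero condition of [2].

**Lemma 1.** *Under the assumptions of Thm. 3, $p_{\boldsymbol x}$ and $p_{\boldsymbol x}^*$ almost surely have no common zero in $\mathbb C^*:=\mathbb C\setminus\{0\}$.*

*Proof.* Let $S=\operatorname{supp}\boldsymbol u$ and $n=|S|$. For $\boldsymbol\gamma\in(\mathbb C^*)^S$, consider

$$\sum_{k\in S}u_k\gamma_kz^k\qquad\text{and}\qquad\sum_{k\in S}u_k\gamma_k^{-1}z^{-k}.$$

On the unit torus, these are $p_{\boldsymbol x}$ and $p^*_{\boldsymbol x}$. After the lowest power of $z$ is factored out of each, their resultant is a Laurent polynomial in $\boldsymbol\gamma$. It vanishes exactly when they have a common zero in $\mathbb C^*$. A non-zero Laurent polynomial is non-zero almost everywhere on the unit torus. It thus suffices to find one $\boldsymbol\gamma\in(\mathbb C^*)^S$ without a common zero.

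A common zero $z$ gives a point $\boldsymbol w=(\gamma_kz^k)_{k\in S}$ of

$$W:=\Big\{\boldsymbol w\in(\mathbb C^*)^S:\ \sum_ku_kw_k=\sum_ku_k/w_k=0\Big\}.$$

This set is empty if $n=1$, and also if $n=2$ with unequal amplitudes.

Let $n\ge3$. Within the hyperplane $\sum_ku_kw_k=0$, one coordinate can tend to $0$ while the others tend to non-zero limits. So $\sum_ku_k/w_k$ does not vanish identically on this hyperplane, and $\dim W\le n-2$. The vectors $\boldsymbol\gamma$ with a common zero form the image of $W\times\mathbb C^*$ under an algebraic map. This image has dimension at most $n-1$, so it is not all of $(\mathbb C^*)^S$. □

Fix $\boldsymbol x$ satisfying Lemma 1 and Thm. 2. A zero of $p_{\boldsymbol x}$ on the unit circle would also be a zero of $p^*_{\boldsymbol x}$, so $r_{\boldsymbol x}$ never vanishes.

Let $\boldsymbol y\in\Sigma_s\setminus\{\boldsymbol 0\}$ satisfy $r_{\boldsymbol y}\bar r_{\boldsymbol x}\ge0$ on $\Omega$. By Thm. 2, $p_{\boldsymbol y}p_{\boldsymbol x}^*-p_{\boldsymbol y}^*p_{\boldsymbol x}$ vanishes at all $M$-th roots of unity. Its exponents lie between $1-N$ and $N-1$, and $M\ge2N-1$, so it is zero.

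By Lemma 1, $p_{\boldsymbol y}=Hp_{\boldsymbol x}$ for a Laurent polynomial $H$, and the identity then gives $H^*=H$. Extents add under multiplication. If $\operatorname{ext}\boldsymbol y\le\operatorname{ext}\boldsymbol x$, then $H$ is a monomial, hence a real constant. The condition on $\Omega$ makes this constant positive. □

## Appendix D: Proof of Theorem 4

Almost surely $r_{\boldsymbol x}$ has no zero. Every competitor lies in some $\mathbb C^T$ with $|T|=s$.

We treat a signal and its conjugate as independent variables. For $A\subset\mathbb Z_M$ and $(f,\tilde f)\in V_S\times V_{-S}$, consider the linear system

$$\tilde f\,g=f\,\tilde g\ \text{ on }A,\qquad(g,\tilde g)\in V_T\times V_{-T}. \tag{2}$$

Let $\kappa_A(T)$ be the minimum, over $(f,\tilde f)$, of the complex dimension of its solution space.

**Lemma 2.** *For almost every $\boldsymbol x\in\mathbb C^S$, the vectors of $\mathbb C^T$ aligned with $\boldsymbol x$ on $A$ form a real space of dimension at most $\kappa_A(T)$.*

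*Proof.* The minors of (2) are polynomials in the coefficients of $f$ and $\tilde f$. A non-zero polynomial in $(\boldsymbol x,\bar{\boldsymbol x})$ vanishes only on a null set. So the minimum is attained at $(r_{\boldsymbol x},\bar r_{\boldsymbol x})$ for almost every $\boldsymbol x$. Each aligned $\boldsymbol y$ gives the solution $(r_{\boldsymbol y},\bar r_{\boldsymbol y})$, and $\mathbb R$-independent vectors give $\mathbb C$-independent solutions. □

### Case (i)

We use three published results.

- **Chebotarev's theorem** [11]. For prime $N$, every square submatrix of $(\omega^{kt})_{t,k\in\mathbb Z_N}$ is invertible. Thus (V) holds for any $k$ distinct instants.
- **Loewy's theorem** [12]. Let $\boldsymbol\Pi$ be an irreducible square matrix of order at least $4$. Suppose that, for every partition $(J,J^c)$ of its indices into parts of size at least $2$, one of the blocks $\boldsymbol\Pi[J,J^c]$ and $\boldsymbol\Pi[J^c,J]$ has rank at least $2$. Then any matrix with the same corresponding principal minors equals $\boldsymbol{\Lambda\Pi\Lambda}^{-1}$ or $\boldsymbol\Lambda\boldsymbol\Pi^\top\boldsymbol\Lambda^{-1}$ for an invertible diagonal $\boldsymbol\Lambda$.
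- **Vosper's theorem** [13], together with the Cauchy–Davenport inequality. Let $N$ be prime, and let $A,B\subset\mathbb Z_N$ satisfy $|A|,|B|\ge2$ and $|A+B|\le\min(|A|+|B|-1,N-2)$. Then $A$ and $B$ are arithmetic progressions with a common difference.

If $s=1$, alignment of targets at $a$ and $b$ at two instants $t\ne t'$ gives $2(a-b)(t-t')=0$ in $\mathbb Z_N$. Hence $a=b$, and the claim follows.

Let $s\ge2$. By Lemma 2, it suffices to show that $\kappa_\Omega(S)\le1$, and that $\kappa_\Omega(T)\ge1$ forces $T=S$.

*Step 1: a polynomial attached to each support.* Let $\boldsymbol\Phi_S:=(\omega^{kt})_{t\in\Omega,k\in S}$ and, for $\boldsymbol d\in\mathbb C^\Omega$, let

$$P_S(\boldsymbol d):=\det\big[\boldsymbol\Phi_S,\ \operatorname{diag}(\boldsymbol d)\bar{\boldsymbol\Phi}_S\big].$$

It vanishes exactly when $g=\boldsymbol d\odot\tilde g$ on $\Omega$ for some non-zero $(g,\tilde g)\in V_S\times V_{-S}$. By the Laplace expansion and Chebotarev's theorem,

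$$P_S(\boldsymbol d)=\sum_{J\subset\Omega,\ |J|=s}c_J\prod_{t\in J}d_t,\qquad\text{with every }c_J\ne0. \tag{3}$$

This polynomial is irreducible. Indeed, two non-constant factors would be homogeneous and would use disjoint sets of variables. All $s$-subsets of $\Omega$ would then meet a fixed non-empty proper subset in the same number of points, which is false.

*Step 2: an ambiguous support has the same polynomial.* Choose $a\in S$ and a non-zero $f_0\in V_S$ vanishing at $s-1$ points of $\Omega$. By Chebotarev's theorem, $f_0$ is unique up to a scalar and has no other zero.

Consider (2) with $T=S$, $A=\Omega$ and $(f,\tilde f)=(f_0,e_{-a})$. In any solution, $g$ vanishes at the zeros of $f_0$, so $g=\lambda f_0$. Then $\tilde g=\lambda e_{-a}$ at the other $s+1$ points, hence everywhere. This proves $\kappa_\Omega(S)\le1$.

It also shows that the matrix defining $P_S$ has rank $2s-1$ at $\boldsymbol d^*:=(f_0e_a)|_\Omega$. On the hypersurface $\{P_S=0\}$ near $\boldsymbol d^*$, its kernel is therefore a continuously varying line. Every such $\boldsymbol d$ equals $f/\tilde f$ on $\Omega$, for some $(f,\tilde f)\in V_S\times V_{-S}$ with $\tilde f$ nowhere zero on $\Omega$.

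Now assume $\kappa_\Omega(T)\ge1$. Then (2) has a non-zero solution for each of these pairs, so $P_T(\boldsymbol d)=0$. Thus $P_T$ vanishes on a non-empty open part of the irreducible hypersurface $\{P_S=0\}$, and $P_S$ divides $P_T$. Both polynomials have degree $s$, so they are proportional.

*Step 3: principal minors.* A general reduction of such determinantal identities to principal minors is given in [14]. In our case it is direct.

Choose $\boldsymbol d^0$ with non-zero entries and $P_S(\boldsymbol d^0)\ne0$. Let $\boldsymbol U$ be an $s\times2s$ matrix whose kernel is the range of $\boldsymbol\Phi_S$. Then $P_S(\boldsymbol d)$ is a non-zero constant times $\det(\boldsymbol U\operatorname{diag}(\boldsymbol d)\bar{\boldsymbol\Phi}_S)$. Put

$$\boldsymbol W:=\operatorname{diag}(\boldsymbol d^0)\bar{\boldsymbol\Phi}_S,\qquad\boldsymbol\Pi_S:=\boldsymbol W(\boldsymbol{UW})^{-1}\boldsymbol U .$$

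This projection has kernel $V_S|_\Omega$ and range $\boldsymbol d^0\odot V_{-S}|_\Omega$. Sylvester's determinant identity gives

$$\det\big(\boldsymbol I+\operatorname{diag}(\boldsymbol v)\boldsymbol\Pi_S\big)=\frac{P_S\big((\boldsymbol 1+\boldsymbol v)\odot\boldsymbol d^0\big)}{P_S(\boldsymbol d^0)} .$$

The coefficients of the left side, as a polynomial in $\boldsymbol v$, are the principal minors of $\boldsymbol\Pi_S$. Define $\boldsymbol\Pi_T$ with the same $\boldsymbol d^0$. By Step 2, the two matrices have the same principal minors.

By Chebotarev's theorem, any $s$ rows of $\boldsymbol W$ are independent. So are any $s$ columns of $\boldsymbol U$, since a dependence would give a non-zero element of $V_S$ with $s$ zeros. Consequently,

$$\operatorname{rank}\boldsymbol\Pi_S[J,J^c]=\min(|J|,|J^c|)\qquad\text{for every }J\subset\Omega .$$

Thus $\boldsymbol\Pi_S$ is irreducible and satisfies Loewy's rank condition. Let $\boldsymbol\Lambda=\operatorname{diag}(\boldsymbol\lambda)$ be given by his theorem.

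*Step 4: $T$ is a translate of $S$.* Suppose first that $\boldsymbol\Pi_T=\boldsymbol\Lambda\boldsymbol\Pi_S\boldsymbol\Lambda^{-1}$. Comparing kernels gives, for each $a\in S$, a non-zero $g_a\in V_T$ such that $e_{-a}g_a=\boldsymbol\lambda$ on $\Omega$. The difference $e_{-a}g_a-e_{-b}g_b$ has at most $2s$ frequencies and vanishes on $\Omega$, so it is zero. Hence $H:=e_{-a}g_a$ does not depend on $a$. Any frequency $c$ of $H$ satisfies $S+c\subset T$, so $T=S+c$.

Suppose instead that $\boldsymbol\Pi_T=\boldsymbol\Lambda\boldsymbol\Pi_S^\top\boldsymbol\Lambda^{-1}$. The kernel of $\boldsymbol\Pi_S^\top$ annihilates the range of $\boldsymbol\Pi_S$, so

$$\sum_{t\in\Omega}\frac{d^0_t}{\lambda_t}\,\omega^{jt}=0\qquad\text{for all }j\in T-S .$$

Chebotarev's theorem forces $|T-S|\le2s-1$. As $N$ is odd and $2s\le N$, this is at most $N-2$. By Vosper's theorem, $T$ and $-S$ are progressions with a common difference. So are $T$ and $S$, and they have equal length. Again $T=S+c$.

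*Step 5: the translation is zero.* Since $\boldsymbol\Phi_T=\operatorname{diag}(e_c|_\Omega)\boldsymbol\Phi_S$, the polynomial $P_T(\boldsymbol d)$ is proportional to $P_S(e_{-2c}|_\Omega\odot\boldsymbol d)$. By Step 2 and (3), the residue $2c\sum_{t\in J}t$ is the same for all $s$-subsets $J\subset\Omega$. Exchanging one element gives $2c(t-t')=0$ with $t\ne t'$. Thus $c=0$ and $T=S$.

### Case (ii)

By Thm. 2, a competitor aligned on $\Omega$ is almost surely aligned everywhere. We may therefore use Lemma 2 with $A=\mathbb Z_N$.

The support has no non-zero period, because $S+d=S$ gives $h_1(S)=\omega^dh_1(S)$. Define

$$f_0(t):=\sum_{k\in S}\frac{\omega^{k(t+s-1)}}{\prod_{l\in S\setminus\{k\}}(\omega^k-\omega^l)} .$$

Its spectrum is exactly $S$. By the formula for the divided differences of a power, $f_0(t)=0$ for $-s<t<0$, and $f_0(t)=h_t(S)$ for $t\ge0$. Since $h_0=1$, it has no zero on $I:=\{0,\dots,2s-1\}$.

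Fix $T$. By (V), the elements of $V_T$ that vanish for $-s<t<0$ form a line $\mathbb Cg_0$. Consider (2) at $(f_0,e_{-a})$, with $a\in S$. Every solution has $g\in\mathbb Cg_0$. If $g=0$, then $\tilde g$ vanishes on $I$ and is zero. Therefore $\kappa_A(T)\le1$.

Suppose that $\kappa_A(T)=1$. Then each $a\in S$ gives some $\tilde g_a\in V_{-T}$ with

$$g_0=f_0\,e_a\tilde g_a .$$

The functions $e_a\tilde g_a$ agree on $I$, and each has at most $s$ frequencies. By (V), they all equal one non-zero function $H$.

Since $e_{-a}H\in V_{-T}$ for every $a\in S$, each frequency $c$ of $H$ satisfies $T=S-c$. As $S$ has no non-zero period, $H$ has a single frequency $c$. The relation $g_0=f_0H$ then gives $T=S+c$ as well, so $2c=0$. Hence $T=S$, or $N$ is even and $T=S+N/2$.

By Lemma 2, almost surely every aligned $\boldsymbol y\in\Sigma_s$ thus satisfies $r_{\boldsymbol y}=\lambda r_{\boldsymbol x}$ or $r_{\boldsymbol y}=\lambda(-1)^tr_{\boldsymbol x}$, with $\lambda$ real. The condition $r_{\boldsymbol y}\bar r_{\boldsymbol x}\ge0$ at two consecutive instants gives $\lambda\ge0$ in the first case and $\lambda=0$ in the second.

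To count the excluded supports, draw the elements of $S$ uniformly without replacement and condition on the first $s-1$. Then $h_j$ is a monic polynomial of degree $j$ in the last node, which is uniform over $N-s+1$ values. So $\mathbb P[h_j(S)=0]\le j/(N-s+1)$. Summing over $1\le j\le2s-1$ gives the stated fraction.

### Case (iii)

By Thm. 2, we may again take $A=\mathbb Z_M$. Identify $e_k$ with $z^k$. As in App. C, (2) is then an identity of Laurent polynomials.

Choose a non-zero $f_0$ supported in $S$ that vanishes at $z=1,\dots,s-1$. By Descartes' rule of signs, applied to real and imaginary parts, a non-zero polynomial with these roots has at least $s$ terms. So $f_0$ has support exactly $S$, and the polynomials supported in $T$ with these roots form a line $\mathbb Cg_0$.

Every solution of (2) at $(f_0,z^{-a})$ has $g\in\mathbb Cg_0$, and $g$ determines $\tilde g$. Hence $\kappa_A(T)\le1$. If equality holds, then $H:=g_0/f_0$ is a Laurent polynomial, and $z^{-a}H$ is supported in $-T$ for all $a\in S$. Each exponent $c$ of $H$ thus satisfies $T=S-c$ in $\mathbb Z$, so $H$ is a monomial. Finally, $g_0=f_0H$ gives $T=S+c$, so $c=0$ and $T=S$. Lemma 2 completes the proof. □

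## Appendix E: Proof of Corollary 1

*Upper bound.* Each dither places four equally spaced thresholds on the circle of phases. For each $t\in\Omega$, consider the angular distance from the phase of $r_{\boldsymbol x}(t)$ to the nearest threshold on either side. Each of these $4s$ distances is the minimum of $G$ independent uniform variables on $[0,\pi/2]$. Their maximum $\theta$ therefore satisfies

$$\mathbb E\theta\le4s\cdot\frac{\pi}{2(G+1)}\le\frac{4\pi s^2}{m}.$$

Put $\phi_t:=\operatorname{sign}_{\mathbb C}r_{\boldsymbol x}(t)$. Almost surely, every consistent unit vector $\hat{\boldsymbol x}\in\mathcal C$ satisfies

$$\Re\big(\bar\phi_tr_{\hat{\boldsymbol x}}(t)\big)\ge0,\qquad\big|\Im\big(\bar\phi_tr_{\hat{\boldsymbol x}}(t)\big)\big|\le\sqrt s\,\theta,\qquad t\in\Omega .$$

The class $\mathcal C$ is a finite union of spaces $\mathbb C^T$. In each of them, these constraints with $\theta=0$ define a polyhedral cone. By identification, this cone is contained in $[0,\infty)\boldsymbol x$.

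Hoffman's theorem [15] states that the distance to the non-empty solution set of a fixed finite system of linear inequalities is at most a constant times the largest violation. Hence $\|\hat{\boldsymbol x}-\lambda\boldsymbol x\|\le K'\theta$ for some $\lambda\ge0$, with $K'$ independent of $G$ and $\hat{\boldsymbol x}$. Both vectors have unit norm, so $|1-\lambda|\le K'\theta$ and $\|\hat{\boldsymbol x}-\boldsymbol x\|\le2K'\theta$. Taking expectations proves the bound.

*Lower bound.* We count quantization cells, as in [16]. The measurements of $e^{\mathrm i\alpha}\boldsymbol x$ change at no more than $4m$ values of $\alpha$. Outside a null set, a decoder therefore has at most $4m$ outputs.

The points $e^{\mathrm i\alpha}\boldsymbol x$ within distance $\delta$ of one output are within $2\delta$ of each other. Their angles thus differ by at most $\pi\delta$, and they have total probability at most $\delta$. With $\delta=1/(8m)$, the error exceeds $\delta$ with probability at least $1/2$. □
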